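\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bO}{\mathbf O}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bh}{\mathbf h}
\newcommand{\bw}{\bm\omega}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title{Finite-size corrections and detection limits for spiked matrix models\\ with structured noise below the recovery threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a rank-one signal observed through $N\times N$ additive noise drawn from a trace ensemble. Barbier, Camilli, Xu and Mondelli used the replica method to predict the mutual information up to $o(N)$ and the minimum mean-square error (MMSE) up to $o(1)$. We prove formulas for the next order of both, for bounded centred i.i.d.\ priors and regular analytic potentials of polynomial growth, with any number of cuts. They hold at every signal-to-noise ratio below the spectral threshold for which zero overlap is the unique maximizer of the replica potential. There we determine the mutual information up to $o(1)$ and the MMSE up to $o(1/N)$. In the same regime the log-likelihood ratio against pure noise reduces to one linear spectral statistic, which is independent of the prior and asymptotically Gaussian. This gives the exact limiting error of the best test. As a step, we prove the leading-order formula for the mutual information at every signal-to-noise ratio, with exponential bounds on the overlap. We do not obtain the corrections at or above the recovery threshold.
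\end{abstract}

\maketitle

\section{Introduction}

A basic model for principal component analysis (PCA) consists of a vector $\bX^*\in\R^N$ with i.i.d.\ entries, seen through the symmetric matrix
\begin{equation}\label{model}
\bY=\frac{\lambda}{N}\bX^*\bX^{*\intercal}+\bZ .
\end{equation}
For Gaussian noise $\bZ$ the theory has two layers. The first is the limit of the mutual information per coordinate \cite{BDMKLZ,LM}. The second is the term of constant order, together with the limit law of the likelihood ratio. It was obtained for bounded priors by El Alaoui, Krzakala and Jordan \cite{EKJ1,EKJ2}; see \cite{JO} for spherical priors, \cite{ChungLee} for spectral tests, and \cite{CHL} for other noise with independent entries. When the signal is too weak to be recovered, the first layer says only that estimation fails. The second says how much can still be learnt, and how well the presence of the spike can be tested.

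Less is known when the entries of the noise are dependent. For trace ensembles, with density proportional to $\exp(-\frac N2\Tr V(\bZ))$, the first layer was predicted with the replica method in \cite{BCMS} for polynomials $V$ of low degree. Barbier, Camilli, Xu and Mondelli \cite{BCXM} extended the prediction to analytic $V$, identified the optimal pre-processing $J(\bY)$ of the data, and proposed a Gaussian surrogate with the same MMSE. Dudeja, Liu and Ma \cite{DLM} obtained the same fixed point equations from a message-passing algorithm, and \cite{Rect} gives replica predictions for rectangular matrices. Rigorous free energies with rotationally invariant disorder are available for some regression models \cite{BMMK,LFSW} and for spin glasses without a planted signal \cite{FMWW,OAI}.

The proofs in \cite{EKJ1,EKJ2} rest on Gaussian interpolation and on the cavity method, which both use the independence of the noise entries. Here we obtain the second layer for trace ensembles by another route, in the phase where recovery is impossible.

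\subsection{Our contributions}

We assume a bounded centred prior and a regular analytic potential, see (A1) and (A2) below. We call $\lambda$ \emph{subcritical} if it is below the spectral threshold and zero overlap is the unique maximizer of the replica potential.
\begin{itemize}
\item[\emph{i)}] For subcritical $\lambda$ we sharpen both formulas of \cite{BCXM} by a factor $N$. The mutual information is computed up to $o(1)$, and the MMSE up to $o(1/N)$.
\item[\emph{ii)}] For subcritical $\lambda$ the likelihood ratio against pure noise is asymptotically proportional to $\det(I-J(\bY))^{-1/2}$. Its logarithm is asymptotically Gaussian even when the spectrum has several cuts, although a generic linear statistic is then not Gaussian. Thresholding it gives an asymptotically optimal test.
\item[\emph{iii)}] When both models are subcritical, the Gaussian surrogate of \cite{BCXM} also gives the correct $1/N$ term of the MMSE. It does not in general give the correct testing error.
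\end{itemize}
The argument needs the leading-order formula with exponentially small error probabilities, so we prove that too, for every $\lambda$. This part adapts the Hamilton--Jacobi method \cite{Mourrat} and adaptive interpolation \cite{BM}. We then compute a second moment restricted to pairs of small overlap. Using overlap concentration to carry a second moment argument up to the true threshold is an idea from the study of sparse factor graphs \cite{CEJKK}.

\section{Setting}

Fix $\lambda>0$. In \eqref{model}, $\bX^*$ has i.i.d.\ entries of law $P_X$, and $\bZ$ is an independent real symmetric matrix with density proportional to $\exp(-\frac N2\Tr V(\bZ))$.
\begin{itemize}
\item[(A1)] $P_X$ has mean $0$, variance $1$ and support in some $[-x_0,x_0]$. We put $\kappa_4=\E X^4-3$.
\item[(A2)] $V$ is real analytic on $\R$, $V'$ grows at most polynomially, and $\liminf_{|y|\to\infty}V'(y)/y>0$. Moreover $V$ is \emph{regular}: the limiting spectral density $\rho$ is supported on a finite union $S$ of intervals, is positive inside $S$, and vanishes like a square root at each edge; and $V(y)-2\int\log|y-t|\rho(t)dt$ is minimal only on $S$.
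\end{itemize}
Regularity is generic \cite{KM} and holds for convex $V$. The quartic and sestic potentials of \cite{BCXM} satisfy (A2); its two non-polynomial examples do not.

We write $D\sim\rho$, $g(z)=\E(z-D)^{-1}$, and $\chi[y,t]=(\chi(y)-\chi(t))/(y-t)$ for a divided difference. The closed $\delta$-neighbourhood of $S$ is $S_\delta$. Constants $c,C>0$ do not depend on $N$. An event is \emph{overwhelming} if its complement has probability at most $Ce^{-cN}$. We write $A_N\simeq a$ if $\{|A_N-a|\le\epsilon\}$ is overwhelming for each $\epsilon>0$.

Put $\Delta(\chi)=\Tr\chi(\bZ)-N\E\chi(D)$. We use two known facts, valid under (A2).
\begin{itemize}
\item[(F1)] For each $\delta>0$ the event $\operatorname{spec}\bZ\subset S_\delta$ is overwhelming, and $\Delta(\chi)/N\simeq0$ for bounded continuous $\chi$ \cite[Theorem 1.1 and Sec.~3.1]{BG}.
\item[(F2)] For real, smooth, compactly supported $\chi$, we have $\sup_N\E e^{|\Delta(\chi)|}<\infty$ \cite[Theorems 1 and 2]{Shch}.
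\end{itemize}
By the uniform boundedness principle, each $L^p$ norm of $\Delta(\chi)$ is then at most $C\|\chi\|_{C^r}$ for some $r$, for all $\chi$ supported in a given compact set. By interlacing, $|\Tr\chi(\bY)-\Tr\chi(\bZ)|\le\int|\chi'|$, so the same bounds hold for $\bY$.

Integration by parts in the eigenvalues $z_i$ of $\bZ$ gives the loop equation
\begin{equation}\label{loop}
\E\Big[F\Big(\frac12\sum_i\vartheta'(z_i)+\frac12\sum_{i,j}\vartheta[z_i,z_j]-\frac N2\sum_iV'(z_i)\vartheta(z_i)\Big)+\sum_i\vartheta(z_i)\partial_iF\Big]=0 .
\end{equation}
Taking $F=1$ and $\vartheta(y)=y^{2k+1}$ shows inductively that $\E\Tr\bZ^{2k}\le C_kN$. So the expectation of a quantity bounded by a polynomial in $N$ and $\|\bZ\|$ changes by $o(1)$ when it is restricted to an overwhelming event. We use this without further comment.

Let $\PP$ be the law of the model and $\PP_0$ the law under which $\bY=\bZ$, with expectation $\E_0$. The likelihood ratio of the data is
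\[
L=\int dP_X(\bx)\,L_\bx,\qquad L_\bx=\exp\Big(\frac N2\Tr\Big[V(\bY)-V\Big(\bY-\frac\lambda N\bx\bx^\intercal\Big)\Big]\Big).
\]
The quantity $|\log L_\bx|/N$ is bounded by a polynomial in $\|\bZ\|$, uniformly in $\bx$. Our objects of study are
\begin{equation}\label{MI}
I(\bX^*;\bY)=\E\log L_{\bX^*}-\E\log L,\qquad
\mathrm{MMSE}_N=\frac1{N^2}\E\big\|\bX^*\bX^{*\intercal}-\E[\bX^*\bX^{*\intercal}\mid\bY]\big\|_{\rm F}^2 .
\end{equation}
The free entropy of \cite{BCXM} is $-I(\bX^*;\bY)/N$. Brackets $\langle\cdot\rangle$ denote averages over independent posterior samples, called replicas. By the Nishimori identity, $\bX^*$ may be treated as one more replica. We set $\bv=\bx/|\bx|$, with $\bv=N^{-1/2}(1,\dots,1)$ if $\bx=0$. The overlap of two replicas is $R=\bv\cdot\bv'$.

The pre-processing function of \cite{BCXM} and its complement are
\[
J(y)=\lambda V'(y)-\lambda^2\E V'[y,D],\qquad \phi=1-J .
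\]
On $S$ one has $g(y+i0)=V'(y)/2-i\pi\rho(y)$ and $|g(y+i0)|^2=\E V'[y,D]$. Hence $\phi(y)=|1-\lambda g(y+i0)|^2$ there. Let $\nu$ be the probability measure with Stieltjes transform $B=g/(1-\lambda g)$. By Stieltjes inversion (see also \cite[Lemma 1]{DLM}), $\nu$ has density $\rho/\phi$ on $S$, and one atom at each of the finitely many solutions of $\lambda g(y)=1$ in $\R\setminus S$. There are atoms exactly when $\lambda$ exceeds the spectral threshold
\[
\lambda_{\rm PCA}=1\big/\sup\nolimits_{y\in\R\setminus S}g(y).
\]
For $\lambda<\lambda_{\rm PCA}$ we have $\phi>0$ on all of $S$.

Let $B_\bx(z)=N^{-1}\bx^\intercal(z-\bY)^{-1}\bx$, and let $\nu_\bx$ be the measure with this Stieltjes transform. Put $M=\max_S|y|+2+2\lambda x_0^2$. Fix a smooth contour $\Gamma$ around $[-M,M]$, with $V$ holomorphic on and inside it. We have $\det(z-\bY+\frac\lambda N\bx\bx^\intercal)=(1+\lambda B_\bx)\det(z-\bY)$. As in \cite{BCXM}, Cauchy's formula then gives
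\begin{equation}\label{contour}
\frac1N\log L_\bx=\frac1{4\pi i}\oint_\Gamma V'\log(1+\lambda B_\bx)\,dz
\end{equation}
on the overwhelming event $\|\bY\|\le M-1-\lambda x_0^2$. The right side is a Lipschitz function of $\nu_\bx$ in the bounded Lipschitz distance. Its value at $\nu$ is
\[
i_0=-\frac1{4\pi i}\oint_\Gamma V'\log(1-\lambda g)\,dz .
\]

\begin{lemma}\label{spec}
Under $\PP$, $\nu_{\bX^*}(\chi)\simeq\nu(\chi)$ for bounded continuous $\chi$. For small $\delta$ it is overwhelming that all eigenvalues of $\bY$ lie within $\delta$ of $\operatorname{supp}\nu$, and that exactly one lies within $\delta$ of each atom.
\end{lemma}
\begin{proof}
Let $g_*(z)=N^{-1}\bX^{*\intercal}(z-\bZ)^{-1}\bX^*$. By (F1) and the Hanson--Wright inequality, $g_*\simeq g$ uniformly at distance at least $\delta$ from $S$. The Sherman--Morrison formula gives $B_{\bX^*}=g_*/(1-\lambda g_*)$, whence the first claim. An eigenvalue of $\bY$ that is not one of $\bZ$ solves $\lambda g_*=1$, which locates the spectrum. Near an atom there is at least one eigenvalue by the first claim, and at most one by interlacing.
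\end{proof}

\section{Information limits beyond the leading order}

Let $\mathsf N\sim\mathcal N(0,1)$ be independent of $X\sim P_X$. For $m\in[0,1]$ define the replica potential $\Phi=\Psi-\psi^*$ by
\begin{align}
\psi(r)&=\E\log\int dP_X(x)\,e^{(rX+\sqrt r\,\mathsf N)x-rx^2/2},\qquad \psi^*(m)=\sup_{r\ge0}\Big\{\frac{rm}2-\psi(r)\Big\},\nonumber\\
\Psi(m)&=\frac12\inf_{\gamma\ge0}\Big\{\gamma(1-m)-\E\log\Big(1+\frac\gamma{\phi(D)}\Big)\Big\}-\frac{m+\log(1-m)}2 ,\label{Psi}
\end{align}
with $\Psi(1)$ defined by continuity. Note that $\Phi(0)=0$.

This parametrization differs from that of \cite{BCXM}, but it leads to the same fixed point equations. Let $w_0$ be the total mass of the atoms of $\nu$. For $m\ge w_0$ the optimal $\gamma$ solves $\E(\phi(D)+\gamma)^{-1}=1-m$. Then $\hat m:=2\Psi'(m)=(1-m)^{-1}-1-\gamma$ equals $-\mathcal R_{J(\bZ)}(1-m)$, where $\mathcal R$ is the R-transform. Stationarity of $\Phi$ reads $m=2\psi'(\hat m)$. For $m\le w_0$ the optimal $\gamma$ is $0$, and $\Psi$ is the function $\psi^*$ of a Gaussian prior. A bounded prior has a strictly smaller scalar MMSE than a Gaussian one, so $\Phi$ increases strictly on $[0,w_0]$. In particular $\max\Phi>0$ when $\lambda>\lambda_{\rm PCA}$.

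We call $\lambda$ \emph{subcritical} if
\[
\lambda<\lambda_{\rm PCA}\qquad\text{and}\qquad \Phi(m)<0\ \text{ for all }m\in(0,1].
\]
All small $\lambda$ are subcritical. Indeed $\psi^*(m)\ge cm^2$, because $\psi(r)\le Cr^2$. On the other hand, with $H=(\phi(D)+\gamma)^{-1}$, we have $2\Psi''=(\E H)^{-2}-(\E H^2)^{-1}=O(\lambda^2)$ uniformly in $m$.

For $\lambda<\lambda_{\rm PCA}$, let $\Lambda$ be a smooth compactly supported function equal to $\frac12\log\phi$ near $S$. Let $\xi(y)=\frac1\pi\arg(1-\lambda g(y+i0))$, and put
\begin{gather*}
T=\Tr\Lambda(\bY)-N\E\Lambda(D),\qquad \mu=-\frac12\E\Big(\frac\xi\rho\Big)'(D),\qquad \tau^2=\E\,\phi(D)^{-2},\\
\sigma^2=\frac1{2\pi}\int_{\mathbb C\setminus S}\Big|\frac{\lambda g'(z)}{1-\lambda g(z)}\Big|^2d^2z,\qquad
\tilde J(y)=\lambda V'(y)+\lambda^2\int V'[y,t]\,\nu(dt).
\end{gather*}

\begin{result}[Finite-size corrections and likelihood ratio]\label{main}
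Assume (A1) and (A2), and let $\lambda$ be subcritical.
\begin{itemize}
\item[(a)] The mutual information is
\begin{equation}\label{mainMI}
I(\bX^*;\bY)=\frac N2\E\log\phi(D)+\frac12\E\Delta(\tilde J)+\frac{\lambda^2}2\int V''d\nu+\frac{\kappa_4\lambda^2}4\iint V'[y,t]\,\nu(dy)\nu(dt)-\frac{\sigma^2}2+o(1).
\end{equation}
\item[(b)] Under $\PP$, $\sqrt NR$ converges in law to $\mathcal N(0,\tau^2)$, and
\[
\mathrm{MMSE}_N=1+\frac{\kappa_4+2-\tau^2}N+o\Big(\frac1N\Big).
\]
\item[(c)] In probability under both $\PP_0$ and $\PP$,
\[
\log L=-(T-\mu)-\frac{\sigma^2}2+o(1).
\]
Moreover $\log L$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$ under $\PP_0$, and to $\mathcal N(\sigma^2/2,\sigma^2)$ under $\PP$.
\end{itemize}
\end{result}

The term $\E\Delta(\tilde J)$ is bounded and does not depend on the prior. It has an explicit limit when $S$ is an interval, and explicit quasi-periodic asymptotics in $N$ otherwise \cite{Shch}. For $V(y)=y^2/2$ it vanishes, and $\sigma^2=-\frac12\log(1-\lambda^2)$, $\tau^2=(1-\lambda^2)^{-1}$. Then \eqref{mainMI} reads
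\[
I(\bX^*;\bY)=\frac{N\lambda^2}4+\frac{\lambda^2(\kappa_4+2)}4+\frac14\log(1-\lambda^2)+o(1),
\]
which agrees with \cite{EKJ1,EKJ2} once the diagonal of $\bY$ is included among the observations.

The proof of Result~\ref{main} uses the following form of the leading-order prediction.

\begin{result}[Leading order and exponential overlap bound]\label{first}
Assume (A1) and (A2), and let $\lambda>0$. Then
\[
\lim_{N\to\infty}\frac1NI(\bX^*;\bY)=\frac12\E\log\phi(D)-\max_{[0,1]}\Phi .
\]
Let $m_+$ be the largest maximizer of $\Phi$. For each $\epsilon>0$ there are $c,C$ such that every unit vector $\hat\bv$, computed from $\bY$ and independent randomness, satisfies $\PP\big((\hat\bv\cdot\bv^*)^2\ge m_++\epsilon\big)\le Ce^{-cN}$.
\end{result}

\subsection{Relation to the Gaussian surrogate model}

The surrogate of \cite{BCXM} has Gaussian noise and signal-to-noise ratio $\tilde\lambda$, where $\tilde\lambda^2=\hat m/m$ at the maximizer. At $m=0$ we read this as $\tilde\lambda^2=2\Psi''(0)=1-\tau^{-2}$. The surrogate therefore has the same $\tau^2$ as the structured model. By Result~\ref{main}(b), if both are subcritical, their MMSEs agree up to $o(1/N)$.

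The surrogate has $\tilde\sigma^2=\frac12\log\tau^2$, and this can differ from $\sigma^2$. As $\lambda\to0$, we have $\tilde\sigma^2\sim\frac{\lambda^2}2\E V'(D)^2$, whereas Lemma~\ref{clt} below gives $\sigma^2\sim\frac{\lambda^2}2\E V''(D)$. Also $\E V'(D)^2=\E V'[D,D']$ for an independent copy $D'$ of $D$. For a pure quartic potential it follows that $\sigma^2/\tilde\sigma^2\to3/2$. A weak spike is then strictly easier to detect in the structured model than in its surrogate.

\section{The leading order through a block model}

We group the eigenvalues of $\bY$ into finitely many blocks, and solve the resulting model by moving the mass of the signal between blocks.

\subsection{Side information and the overlap}

Consider any model with prior $P_X$ in which the data have likelihood ratio $\mathcal L_\bx$ given $\bx$. Add the observation $\bh=s\sqrt N\bv^*+\sqrt s\,\mathbf n$, where $s\ge0$ and $\mathbf n$ is an independent standard Gaussian vector. Put
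\[
F_N(s)=\frac1N\log\int dP_X(\bx)\,\mathcal L_\bx\,e^{\sqrt N\bh\cdot\bv-sN/2}.
\]
By the I-MMSE relation \cite{GSV}, $\E F_N$ is convex and $2\partial_s\E F_N=\E\langle R\rangle\in[0,1]$.

\begin{lemma}\label{overlap}
Suppose that $F_N(s)\simeq f(s)$ for all $s>0$. Then for $s,\epsilon>0$ the event $2f'(s-)-\epsilon\le R\le2f'(s+)+\epsilon$ is overwhelming in the model with side information $s$.
\end{lemma}
\begin{proof}
Take $R=\bv\cdot\bv^*$, and use the same $\mathbf n$ at $s$ and at $s'=s+\delta$. Then
\[
e^{N(F_N(s')-F_N(s))}=\Big\langle\exp N\Big[\big(\sqrt{s'/s}-1\big)\frac{\bh\cdot\bv}{\sqrt N}+\big(s'-\sqrt{ss'}\big)R-\frac\delta2\Big]\Big\rangle .
\]
By the Nishimori identity, $A=\{|\bh\cdot\bv/\sqrt N-s|\le|\delta|\}$ is overwhelming. On $A$ the square bracket is $\delta R/2+O(\delta^2)$. It is therefore overwhelming that
\[
\langle\one_Ae^{N\delta R/2}\rangle\le e^{N(f(s+\delta)-f(s)+C\delta^2)} .
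\]
Apply Markov's inequality with a small $\delta$ of each sign.
\end{proof}

\subsection{The block model}

Split the coordinates into a fixed number of blocks of sizes $N_a$, with projectors $\Pi_a$. Assume that $N_a/N\to\alpha_a$, and that $N_a=1$ if $\alpha_a=0$. For a unit vector $\bu$ put $W_a(\bu)=|\Pi_a\bu|^2$. Let $w$ be a probability vector with $w_a>0$ whenever $\alpha_a>0$. Set $p_a=\alpha_a/w_a$, with $p_a=0$ if $\alpha_a=0$, and
\[
\Theta_w(W)=-\frac12\sum_ap_a(W_a-w_a)-|W-w|^2,\qquad \mathcal I(W)=\frac12\sum_{\alpha_a>0}\alpha_a\log\frac{\alpha_a}{W_a}.
\]
Let $q_w$ be the probability density proportional to $e^{N\Theta_w(W(\bu))}$ with respect to the uniform law on the sphere. Under the uniform law, $W$ is a Dirichlet vector with rate function $\mathcal I$. The function $\Theta_w-\mathcal I$ is strictly concave and its gradient vanishes at $w$. By Laplace's method, $W\simeq w$ under $q_w$, and
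\begin{equation}\label{qw}
\frac1N\log q_w(\bu)=\Theta_w(W(\bu))+\mathcal I(w)+o(1)\qquad\text{uniformly in }\bu.
\end{equation}

In the \emph{block model} one observes an orthogonal matrix $\bO$ whose density with respect to Haar measure, given $\bX^*$, is $q_w(\bO\bv^*)$. Let $F_N^w(s)$ be the function $F_N(s)$ for $\mathcal L_\bx=q_w(\bO\bv)$, and let $f_N(w,s)$ be its mean in this model.

\begin{lemma}\label{conc}
Let $\bX^*\sim P_X^{\otimes N}$, and let $\bO$ be any random orthogonal matrix with the following two properties, where $\bu^*=\bO\bv^*$. Given $(\bv^*,\bu^*)$, it is uniform among the orthogonal matrices sending $\bv^*$ to $\bu^*$; and $W(\bu^*)\simeq w$. Then $F_N^w(s)-f_N(w,s)\simeq0$.
\end{lemma}
\begin{proof}
$F_N^w$ is $C$-Lipschitz in $\bO$ for the operator norm, and $\sqrt{s/N}$-Lipschitz in $\mathbf n$. The set of matrices sending $\bv^*$ to $\bu^*$ has two components. They are exchanged by a reflection inside one large block that fixes $\bu^*$, and this leaves $F_N^w$ unchanged. Gaussian concentration and concentration on $SO(N-1)$ \cite[Sec.~4.4]{AGZ} thus give $F_N^w-\bar F(\bv^*,\bu^*)\simeq0$, where $\bar F$ is the conditional mean.

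The function $\bar F$ is bounded. It is $C$-Lipschitz, as one sees by multiplying $\bO$ on either side by a plane rotation. It is invariant under permutations of the coordinates of $\bv^*$, and under orthogonal maps of each block of $\bu^*$. Take $(\bv^*,\bu^*)$ and an independent pair from the block model. The two empirical laws of the signal converge to $P_X$, and the two vectors of block masses to $w$, both in the sense of $\simeq$. So it is overwhelming that these symmetries bring the two pairs within any given distance. Hence $\bar F-f_N(w,s)\simeq0$.
\end{proof}

Define $\Psi_w$ by \eqref{Psi}, with the expectation replaced by $\sum_{\alpha_a>0}\alpha_a\log(1+\gamma/p_a)$.

\begin{proposition}\label{block}
In the block model, $F_N^w(s)\simeq\max_{m\in[0,1]}\{\Psi_w(m)-\psi^*(m)+sm/2\}$ for all $s\ge0$.
\end{proposition}
\begin{proof}
\emph{Step 1: a path with convex Hamiltonian.} Let $\gamma(m)\in[0,\infty]$ be the optimizer in $\Psi_w(m)$. It solves
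\begin{equation}\label{gamma}
\sum_{\alpha_a>0}\frac{\alpha_a}{p_a+\gamma}=1-m
\end{equation}
if $m\ge\sum_{\alpha_a=0}w_a$, and it is $0$ otherwise. Put $k_a(m)=\gamma/(p_a+\gamma)$ if $\alpha_a>0$, and $k_a=1$ if $\alpha_a=0$. Along a path $w(t)$, the envelope theorem gives
\begin{equation}\label{Ht}
H_t(m):=\partial_t\Psi_{w(t)}(m)=-\frac12\sum_a\dot w_ap_ak_a(m).
\end{equation}
Where \eqref{gamma} holds and $\alpha_a>0$,
\[
\frac{dk_a}{dm}=p_a\Big/\sum_{\alpha_b>0}\alpha_b\Big(\frac{p_a+\gamma}{p_b+\gamma}\Big)^2 .
\]
So $k_a$ is convex on $[0,1]$ if $p_a$ is the largest of the $p_b$. It is concave on $[0,1]$ if $p_a$ is the smallest positive one and the blocks with $\alpha_b=0$ carry no mass.

We build the path backwards, from $w(1)=w$ to $w(0)=\alpha$. First remove the mass of the blocks with $\alpha_a=0$, proportionally. Then remove mass from the blocks with the smallest positive $p_a$. Throughout, give the removed mass to the blocks with the largest $p_a$, and keep tied values of $p_a$ tied. After finitely many straight segments all positive $p_a$ equal $1$. Parametrize the path so that $\sqrt{w_a(t)}$ is smooth on each closed segment.

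By \eqref{Ht}, $H_t$ is convex, and it is jointly continuous in $(t,m)$ on each segment. It is nonnegative because $p\gamma/(p+\gamma)$ increases with $p$, and $H_t(0)=0$. Hence it is nondecreasing. Since $\Psi_\alpha=0$, we have $\int_0^1H_t\,dt=\Psi_w$.

\emph{Step 2: the limit function.} Take $\bO$ from the block model at $w(t)$. Rescale the blocks of $\bu^*$ to have masses $w(t')$, and let $\mathbf U$ be the plane rotation sending $\bu^*$ to the rescaled vector. Lemma~\ref{conc} applies to $\mathbf U\bO$ at $w(t')$. With \eqref{qw}, this gives
\[
|f_N(w(t),s)-f_N(w(t'),s)|\le C|t-t'|+o(1).
\]
So every subsequence has a further subsequence along which $f_N(w(t),s)\to f(t,s)$ everywhere. The limit is Lipschitz, convex in $s$, and satisfies $2\partial_sf\in[0,1]$. We work along such a subsequence.

Let $\psi_N(s)$ be the mean of $F_N(s)$ for $\mathcal L_\bx=1$. Then $\psi_N(s)\to\psi(s)$. Indeed, this posterior and that of the channel $s\bX^*+\sqrt s\,\mathbf n$ both concentrate on $|\bx|^2/N=1+o(1)$, where their exponents differ by $o(N)$. Next, $N(f_N(\alpha,s)-\psi_N(s))$ is the mean relative entropy of the law of $\bO$ given $\bh$ with respect to Haar measure. By convexity it lies between $0$ and $\E\log q_\alpha(\bu^*)=o(N)$. Thus
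\[
f(0,s)=\psi(s)=\max_m\{sm/2-\psi^*(m)\}.
\]

\emph{Step 3: the overlap in each block.} Fix a point $(t,s)$ where $f$ is differentiable, with $s>0$ and $t$ inside a segment. Put $m=2\partial_sf$, and write $w$ for $w(t)$. Lemmas~\ref{overlap} and \ref{conc} give $R\simeq m$.

Let $\bu^0=\bu^*$, let $\bu^l=\bO\bv^l$ for replicas $l\ge1$, and put $M_a^{ll'}=\bu^l\cdot\Pi_a\bu^{l'}$ and $M_a=M_a^{01}$. The posterior covariance $\mathbf C$ of $\bu^1$ satisfies
\[
\Tr\mathbf C^2=\langle R_{12}^2\rangle-2\langle R_{12}R_{13}\rangle+\langle R_{12}\rangle^2\to0 ,
\]
where $R_{ll'}=\bv^l\cdot\bv^{l'}$ and limits in this step are in probability. Hence $M_a^{ll'}-|\Pi_a\langle\bu^1\rangle|^2\to0$ for $l\ne l'$. Also $W(\bu^l)\to w$ by the Nishimori identity, so $w_a-M_a=\Tr\Pi_a\mathbf C+o(1)$. It follows that $M_a\in[0,w_a]$ in the limit, and that $M_a\to w_a$ if $\alpha_a=0$.

Take two distinct blocks $a,b$ with $\alpha_a,\alpha_b>0$, and coordinates $i\in a$, $j\in b$. Let $\mathcal D$ be the derivative along left rotations of $\bO$ for which $\mathcal Du_i=u_j$ and $\mathcal Du_j=-u_i$. Then
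\[
\mathcal D\log q_w(\bu)=N\big(p_b-p_a+O(|W(\bu)-w|)\big)u_iu_j .
\]
As a function of $\bO$, the joint density of $(\bO,\bh,\bv^*,\bv^1)$ is proportional to $q_w(\bu^0)q_w(\bu^1)e^{-NF_N^w}$. Integrate by parts against $u_i^0u_j^1G(M)$, with $G$ a polynomial. Then sum over $i\in a$, $j\in b$ and divide by $N$. The derivative of $G$ contributes $O(1/N)$, and that of $F_N^w$ produces a further replica. We obtain
\[
\E\Big\langle G(M)\Big[\alpha_aM_b-\alpha_bM_a+(p_b-p_a)\big(w_aM_b+w_bM_a-M_a^{02}M_b^{12}\big)\Big]\Big\rangle\to0 .
\]
We may replace $M_a^{02}M_b^{12}$ by $M_aM_b$. Since $\alpha_a=p_aw_a$, the square bracket becomes
\begin{equation}\label{ward}
p_bM_b(w_a-M_a)-p_aM_a(w_b-M_b).
\end{equation}
Choosing this polynomial as $G$ shows that it tends to $0$. So at any limit point the ratios $p_aM_a/(w_a-M_a)$ have a common value $\gamma\in[0,\infty]$. As $\sum_aM_a\to m$, this value solves \eqref{gamma}. Therefore $M_a\to w_ak_a(m)$ for every block.

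\emph{Step 4: the derivative in $t$.} Use the rotation $\mathbf U$ of Step 2 with $t'=t+\delta$. Blocks of zero mass play no role and are omitted from the sums. We have
\[
\mathbf U=I+\delta(\dot\bu\bu^{*\intercal}-\bu^*\dot\bu^\intercal)+O(\delta^2)+o(1),\qquad \dot\bu=\sum_a\frac{\dot w_a}{2w_a}\Pi_a\bu^* .
\]
At $W=w$, the gradient of $\Theta_w$ is $-p/2$, and the derivative of $\Theta_{w(t)}(W)+\mathcal I(w(t))$ in $t$ vanishes. By \eqref{qw} and Step 3, on a set of posterior mass tending to one,
\[
\frac1N\log\frac{q_{w(t+\delta)}(\mathbf U\bu^1)}{q_{w(t)}(\bu^1)}
=\frac\delta2\sum_{a,b}\dot w_aw_b(p_b-p_a)k_ak_b+O(\delta^2)+o(1).
\]
Now $(p_b-p_a)k_ak_b=p_bk_b-p_ak_a$ and $\sum_a\dot w_a=0$, so the first term is $\delta H_t(m)$. Restrict the partition function at $t+\delta$ to this set and apply Lemma~\ref{conc}. This gives $f(t+\delta,s)\ge f(t,s)+\delta H_t(m)-C\delta^2$ for both signs of $\delta$.

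Hence $\partial_tf=H_t(2\partial_sf)$ almost everywhere. Lemma~\ref{HJ} of the Appendix, applied on each segment, identifies $f(1,s)$ with the claimed maximum. This value does not depend on the subsequence, and Lemma~\ref{conc} completes the proof.
\end{proof}

\subsection{Proof of Result~\ref{first}}

Cut the $\delta$-neighbourhood of $\operatorname{supp}\nu$ into intervals $I_a$ of length at most $3\delta$. Choose each to be either the neighbourhood of an atom or an interval of positive $\rho$-mass. Put $\alpha_a=\rho(I_a)$ and $w_a=\nu(I_a)$. Write $\bY=\bO^\intercal\operatorname{diag}(y)\bO$, with $\bO$ uniform among the possible choices, and let block $a$ be $\{i:y_i\in I_a\}$. By Lemma~\ref{spec} and interlacing, $N_a/N\simeq\alpha_a$ and $W(\bO\bv^*)\simeq w$. It is also overwhelming that the blocks cover all coordinates and that $N_a=1$ for the atoms.

We couple $\bO$ with the block model. The law of $\bY$ given $\bX^*$ is invariant under the stabilizer of $\bv^*$. So, given $(\bX^*,y,\bO\bv^*)$, the matrix $\bO$ is uniform among those with the given image of $\bv^*$. Multiply it on the left by an independent uniform block-diagonal orthogonal matrix. Then multiply by the plane rotation that rescales the block masses of the image of $\bv^*$ to an independent draw from their law under $q_w$. Given $\bX^*$ and $y$, the resulting matrix $\bO'$ has the law of the block model, and
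\[
\sup_\bv|W(\bO\bv)-W(\bO'\bv)|\simeq0 .
\]
The block sizes are now random. Our exponential bounds for the block model hold along every sequence with $N_a/N\to\alpha_a$. Each is therefore uniform for $N_a/N$ close enough to $\alpha_a$. A union bound over the polynomially many possible sizes transfers them to $\bO'$.

Let $\mathcal T=\{\bx:|W(\bO\bv)-w|\le\eta,\ ||\bx|^2/N-1|\le\eta\}$. By the Nishimori identity, it is overwhelming that the posterior given $(\bY,\bh)$ and the block posterior given $(\bO',\bh)$ both give $\mathcal T$ mass at least $1/2$. If $\eta$ is small enough in terms of $\delta$, then \eqref{contour} and \eqref{qw} show that on $\mathcal T$
\[
\frac1N\log L_\bx=i_0+O(\delta),\qquad \frac1N\log q_w(\bO'\bv)=\mathcal I(w)+O(\delta).
\]
So, for $\mathcal L_\bx=L_\bx$, it is overwhelming that $F_N(s)=F_N^w(s)+i_0-\mathcal I(w)+O(\delta)$.

Let $\delta\to0$. The step function $w_a/\alpha_a$ is the conditional expectation of $1/\phi$ under $\rho$, given the partition. It converges to $1/\phi$ in $L^1(\rho)$ and is bounded below, so its logarithm also converges in $L^1(\rho)$. Hence $\mathcal I(w)\to\frac12\E\log\phi(D)$. Since $|\log\frac{1+\gamma a}{1+\gamma b}|\le|\log\frac ab|$, we also have $\Psi_w\to\Psi$ uniformly. Proposition~\ref{block} now gives
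\begin{equation}\label{limit}
F_N(s)\simeq f(s):=i_0-\frac12\E\log\phi(D)+\max_m\Big\{\Phi(m)+\frac{sm}2\Big\},\qquad s\ge0 .
\end{equation}
Also $N^{-1}\log L_{\bX^*}\simeq i_0$ by Lemma~\ref{spec}. Taking $s=0$ and using \eqref{MI} proves the first claim.

For the second, note that $2f'(s+)\to m_+$ as $s\downarrow0$. Choose $s>0$ with $2f'(s+)<m_++\epsilon/4$. Let $p$ be the mass of the cap $\{\bv:\bv\cdot\hat\bv\ge\sqrt{m_++\epsilon}\}$ under the posterior given $(\bY,\bh)$. Then $\bv^*$ lies in the cap with probability $\E p$. Two replicas conditioned to lie in the cap have mean overlap at least $m_++\epsilon$. Their overlap is therefore at least $m_++\epsilon/2$ with probability at least $\epsilon/2$. Lemma~\ref{overlap} gives $\frac\epsilon2\E p^2\le Ce^{-cN}$. The same argument applies to $-\hat\bv$. \qed

\section{The constant order through a local second moment}

In this section $\lambda<\lambda_{\rm PCA}$, and $\delta$ is small enough that $\phi>0$ and $\Lambda=\frac12\log\phi$ on $S_\delta$. The event $\mathcal G=\{\operatorname{spec}\bY\subset S_\delta\}$ is overwhelming under $\PP$ and $\PP_0$.

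\subsection{The spectral statistic}

The next proof follows Johansson's use of the loop equation \cite{Joh}. For our test function the equation can be inverted explicitly, whatever the number of cuts.

\begin{lemma}\label{clt}
We have $i_0=\E\Lambda(D)$ and $\sigma^2=-\int_S\xi\Lambda'$. Under $\PP_0$, $T$ converges in law to $\mathcal N(\mu,\sigma^2)$.
\end{lemma}
\begin{proof}
The function $1-\lambda g$ avoids $(-\infty,0]$ on $\mathbb C\setminus S$. Its principal logarithm vanishes at infinity and has boundary values $\Lambda\pm i\pi\xi$ on $S$. Hence
\[
\log(1-\lambda g(z))=-\int_S\frac{\xi(t)\,dt}{z-t},\qquad \Lambda(y)=-\,\mathrm{P.V.}\!\int_S\frac{\xi(t)\,dt}{y-t}\quad(y\in S).
\]
The first identity gives $i_0=\frac12\int V'\xi$. The second gives the same value for $\E\Lambda(D)$, because $\mathrm{P.V.}\int\rho(t)dt/(y-t)=V'(y)/2$ on $S$. Green's formula in the two half-planes gives the expression for $\sigma^2$.

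Let $\vartheta=\xi/\rho$, which is analytic inside $S$. Near an edge, $a=1-\lambda V'/2$ is positive and $\vartheta=\arctan(\pi\lambda\rho/a)/(\pi\rho)$. This is an analytic function of $a$ and of $\pi^2\rho^2=\E V'[\cdot,D]-V'^2/4$. So, decreasing $\delta$ if needed, $\vartheta$ extends analytically to $S_\delta$. Extend it further to a smooth compactly supported function. The second identity above says that
\[
\E\vartheta[y,D]-\tfrac12V'(y)\vartheta(y)=\Lambda(y)
\]
on $S$, and hence on $S_\delta$ by analyticity.

Insert $\vartheta$ and $F=\chi(T)$ in \eqref{loop}, with $\chi$ and $\chi'$ bounded and continuous. Write $\sum_i\delta_{z_i}=N\rho+\Delta$ and divide by $N$. The terms of order $N$ cancel, since $\E\vartheta[D,D']=\E V'(D)\vartheta(D)$. The term quadratic in $\Delta$ is $O(1/N)$ in $L^1$, by (F1), (F2) and a Fourier expansion of the smooth kernel $\vartheta[y,t]$ near $S\times S$. What remains is
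\[
\E_0\big[(T-\mu)\chi(T)-\sigma^2\chi'(T)\big]\to0 .
\]
As $T$ is bounded in $L^2$, every limit law satisfies Stein's characterization of $\mathcal N(\mu,\sigma^2)$.
\end{proof}

\subsection{Reduction to an angular Gaussian likelihood}

Let $\mathcal H$ be the Sobolev space $H^1(\Gamma)$, viewed as a real Hilbert space. It embeds in $C(\Gamma)$. Put $r_y=(\cdot-y)^{-1}\in\mathcal H$. On $\mathcal G$, with $y_i$ the eigenvalues of $\bY$, define
\[
\zeta_\bx=\sqrt N(B_\bx-B),\qquad \Delta^\sharp=\sum_i\frac{r_{y_i}}{\phi(y_i)}-NB,\qquad
\ell_\bx=\frac{\det\phi(\bY)^{1/2}}{(\bv^\intercal\phi(\bY)\bv)^{N/2}} .
\]
Since $\nu=\rho/\phi$, $\Delta^\sharp$ is a centred linear statistic. Also $B_{\bX^*}-B=(g_*-g)(1+\lambda B_{\bX^*})(1+\lambda B)$. So (F2) and the Hanson--Wright inequality give, for $K\ge1$,
\begin{equation}\label{tails}
\PP\big(\mathcal G,\ \|\zeta_{\bX^*}\|>K\big)+(\PP+\PP_0)\big(\mathcal G,\ |T|+\|\Delta^\sharp\|>K\big)\le CK^{-4}.
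\end{equation}

\begin{lemma}\label{expand}
There is a deterministic continuous quadratic form $\mathcal Q$ on $\mathcal H$ such that, on $\mathcal G$ and for $\|\zeta_\bx\|\le c\sqrt N$,
\[
\log L_\bx=\log\ell_\bx-T+\mathcal Q(\zeta_\bx)+O\big(\|\zeta_\bx\|^3/\sqrt N\big).
\]
\end{lemma}
\begin{proof}
Write $1+\lambda B_\bx=(1+\lambda B)(1+\lambda(1-\lambda g)\zeta_\bx/\sqrt N)$ and expand the logarithm in \eqref{contour}. By residues,
\[
\frac1{2\pi i}\oint_\Gamma\frac{\lambda V'(z)(1-\lambda g(z))}{z-y}\,dz=J(y).
\]
Put $a=\nu_\bx(1)$ and $b=\nu_\bx(\phi)$, and note that $\nu(1)=\nu(\phi)=1$. The constant and linear terms of $\log L_\bx$ are then $Ni_0+\frac N2(a-b)$.

By Lemma~\ref{clt}, $\log\ell_\bx-T=Ni_0+\frac N2(\log a-\log b)$. By Cauchy's formula, $\sqrt N(a-1)$ and $\sqrt N(b-1)$ are fixed bounded linear functionals of $\zeta_\bx$. So this expression has the same constant and linear terms. Let $\mathcal Q$ be the real part of the difference of the two quadratic terms.
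\end{proof}

\subsection{Two replicas}

Under $\PP_0$ the eigenvector matrix $\bO$ is Haar distributed and independent of the eigenvalues $y$. Let $\E_y$ denote the average, at fixed $y$, over $\bO$ and over independent $\bx,\bx'$ drawn from the prior. Put $R=\bv\cdot\bv'$.

\begin{lemma}\label{two}
There are $\epsilon,c,C>0$ such that, for all $y\in S_\delta^N$ and $t\ge0$,
\begin{equation}\label{local}
\E_y\big[\ell_\bx\ell_{\bx'}\one\{t\le\sqrt N|R|\le\epsilon\sqrt N\}\big]\le Ce^{-ct^2}.
\end{equation}
There is also a centred Gaussian element $\zeta_\infty$ of $\mathcal H$ with the following property. Let $G$ be bounded and Lipschitz on $\mathcal H$, let $\chi$ be bounded and continuous on $\R$, and put $\bar G=\E G(\zeta_\infty)$. Then
\begin{gather}
\E_y[\ell_\bx G(\zeta_\bx)]\to\bar G,\label{m1}\\
\E_y\big[\ell_\bx\ell_{\bx'}G(\zeta_\bx)G(\zeta_{\bx'})\chi(\sqrt NR)\one\{|R|\le\epsilon\}\big]\to\bar G^2\,\E\chi(\tau\mathsf N),\label{m2}
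\end{gather}
uniformly over $y\in S_\delta^N$ with $\|\Delta^\sharp\|$ bounded.
\end{lemma}
\begin{proof}
Let $\bw$ have independent entries $\omega_i\sim\mathcal N(0,1/\phi(y_i))$. In polar coordinates one sees that $\ell_\bx$ is the density of $\bu=\bw/|\bw|$ with respect to the uniform law, evaluated at $\bO\bv$. This is the angular Gaussian law \cite{Tyler}. Moreover $\zeta_\bx=\zeta(a,\bO\bv)$, where $a=|\bx|^2/N$ and
\[
\zeta(a,\bu)=\sqrt N\Big(a\sum_iu_i^2r_{y_i}-B\Big).
\]
Fix $\bx,\bx'$ with $t=\sqrt NR$ and $|R|\le1/2$. The pair $(\bO\bv,\bO\bv')$ is uniform among pairs of unit vectors with inner product $R$. Hence
\begin{equation}\label{ratio}
\E_\bO\big[\ell_\bx\ell_{\bx'}G(\zeta_\bx)G(\zeta_{\bx'})\big]=\beta(t)/\beta_0(t).
\end{equation}
Here $\beta_0(t)\propto(1-t^2/N)^{(N-3)/2}$ is the density of the scaled overlap of two uniform unit vectors. The function $\beta$ is the continuous density of the measure
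\[
\E\big[G(\zeta(a,\bu))G(\zeta(a',\bu'));\ \sqrt N\bu\cdot\bu'\in dt\big],
\]
where $\bu,\bu'$ are independent angular Gaussian vectors.

\emph{Regularity of $\beta$.} Condition on $\bu'$ and write $\bw=b\bu'+\bw_\perp$ with $\bw_\perp\perp\bu'$. Given $\bw_\perp$, the variable $b$ is Gaussian with variance in $[c,C]$. Its conditional mean $\bar b$ is a centred Gaussian variable of variance at most $C$. Let $\mathsf n$ be the conditional density of $b-\bar b$. The equation $\sqrt N\bu\cdot\bu'=t$ means that
\[
b=b(t):=\frac{t|\bw_\perp|}{\sqrt{N-t^2}},\qquad \bu=\bu_t:=\frac t{\sqrt N}\bu'+\sqrt{1-\frac{t^2}N}\,\frac{\bw_\perp}{|\bw_\perp|}.
\]
Therefore
\[
\beta(t)=\E\big[b'(t)\,\mathsf n(b(t)-\bar b)\,G(\zeta(a,\bu_t))\,G(\zeta(a',\bu'))\big].
\]
For $|t|\le\sqrt N/2$ we have $|b'|+|b''|\le C|\bw_\perp|/\sqrt N$ and $|\partial_t\bu_t|\le C/\sqrt N$. Also $\zeta$ is $C\sqrt N$-Lipschitz in $\bu$. So $\beta$ is bounded and Lipschitz on this range, uniformly in $N$.

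\emph{The tail bound.} Take $G=1$. Outside an event of probability $Ce^{-cN}$ we have $|\bw_\perp|\ge c\sqrt N$, and thus $|b(t)|\ge c|t|$. The Gaussian tails of $\mathsf n$ and $\bar b$ then give $\beta(t)\le Ce^{-c_1t^2}$ for some $c_1\in(0,1/2)$. For $|R|\le\epsilon\le1/2$ we have $\beta_0(t)\ge ce^{-(1+\epsilon^2)t^2/2}$. So \eqref{ratio} is at most $Ce^{(1-c_1)t^2/2}$ when $\epsilon^2\le c_1$.

Under the prior, $|\bx|^2/N\simeq1$, and $\bx\cdot\bx'$ is a sum of bounded centred variables of variance one. By Bernstein's inequality, if $\epsilon$ is small enough, the probability that $\sqrt N|R|\ge t$ is at most $Ce^{-(1-c_1/2)t^2/2}$ for all $t\le\epsilon\sqrt N$. These two bounds imply \eqref{local}.

\emph{The limits.} Take any sequence of spectra with $\|\Delta^\sharp\|$ bounded. Then $\sum_i1/\phi(y_i)=N+O(1)$, and the empirical law of $y$ tends to $\rho$. Apply the central limit theorem in Hilbert space to the three sums
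\[
\sum_i\omega_i^2r_{y_i},\qquad\sum_i\omega_i'^2r_{y_i},\qquad\sum_i\omega_i\omega_i' .
\]
They are uncorrelated, and the $r_{y_i}$ range over a compact subset of $\mathcal H$. Suppose that $\sqrt N(a-1)\to\eta$ and $\sqrt N(a'-1)\to\eta'$. It follows that, in law,
\[
\big(\zeta(a,\bu),\zeta(a',\bu'),\sqrt N\bu\cdot\bu'\big)\to\big(\eta B+\zeta_0,\ \eta'B+\zeta_0',\ \tau\mathsf N\big).
\]
Here $\zeta_0,\zeta_0',\mathsf N$ are independent, and $\zeta_0,\zeta_0'$ are centred Gaussian with a common law that does not depend on the sequence. Because $\beta$ is uniformly Lipschitz, this weak convergence implies that, locally uniformly in $t$,
\[
\frac{\beta(t)}{\beta_0(t)}\to\E G(\eta B+\zeta_0)\ \E G(\eta'B+\zeta_0)\ \frac1\tau e^{(1-\tau^{-2})t^2/2}.
\]
Since $\E X=0$, under the prior $(\sqrt N(a-1),\sqrt N(a'-1),\sqrt NR)$ converges in law to independent centred Gaussian variables $(\eta,\eta',t)$, with $t$ standard. Averaging proves \eqref{m2} for compactly supported $\chi$, with $\zeta_\infty=\eta B+\zeta_0$. The bound \eqref{local} extends it to bounded $\chi$. The same central limit theorem for one vector gives \eqref{m1}.
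\end{proof}

\subsection{The likelihood ratio: proof of Result~\ref{main}(c)}

From now on $\lambda$ is subcritical. Result~\ref{first}, applied to a posterior sample, gives
\begin{equation}\label{small}
\E\langle\one\{|R|>\epsilon\}\rangle\le Ce^{-cN}.
\end{equation}
Let $\theta_K:\mathcal H\to[0,1]$ be Lipschitz, equal to $1$ on the ball of radius $K$ and to $0$ outside the ball of radius $K+1$. Put $G_K=\theta_Ke^{\mathcal Q}$ and $c_K=\E G_K(\zeta_\infty)>0$. On $\mathcal G$ define
\[
L_K=\int dP_X(\bx)\,L_\bx\theta_K(\zeta_\bx),\qquad \mathcal Z=\frac1{c_K}\int dP_X(\bx)\,\ell_\bx G_K(\zeta_\bx).
\]
Lemma~\ref{expand} and \eqref{tails} give
\begin{equation}\label{trunc}
L_K=(1+o(1))\,c_Ke^{-T}\mathcal Z\ \text{ uniformly on }\mathcal G,\qquad \E_0[(L-L_K)\one_{\mathcal G}]\le CK^{-4}.
\end{equation}
For large $K'$ let $E=\mathcal G\cap\{|T|+\|\Delta^\sharp\|\le K'\}$. This event depends only on the eigenvalues. Write $\E_E$ for expectation under $\PP_0(\cdot\mid E)$.

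Split the double integral $\mathcal Z^2=A_{\rm in}+A_{\rm out}$ according to whether $|R|\le\epsilon$. Lemma~\ref{two} gives $\E_E\mathcal Z\to1$ and $\E_EA_{\rm in}\to1$. On $E$, Lemma~\ref{expand} gives $A_{\rm out}\le CL^2\langle\one\{|R|>\epsilon\}\rangle$, with $C$ depending on $K$ and $K'$. Taking the square root leaves one factor $L$, which changes $\PP_0$ into $\PP$. By \eqref{small},
\[
\E_E\sqrt{A_{\rm out}}\le C\,\E\langle\one\{|R|>\epsilon\}\rangle^{1/2}\to0 .
\]
Since $\sqrt{A_{\rm in}}\le\mathcal Z\le\sqrt{A_{\rm in}}+\sqrt{A_{\rm out}}$, the first two moments of $\sqrt{A_{\rm in}}$ both tend to $1$. Consequently
\begin{equation}\label{L1}
\E_E|\mathcal Z-1|\to0,\qquad \E_E|A_{\rm in}-1|\to0 .
\end{equation}
Together with \eqref{trunc}, this yields
\begin{equation}\label{approx}
\limsup_N\E_0\big[|L-c_Ke^{-T}|\one_E\big]\le CK^{-4},
\end{equation}
with $C$ independent of $K$ and $K'$.

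Let $N\to\infty$ and then $K'\to\infty$. By \eqref{tails}, $\E_0[L\one_E]=\PP(E)\to1$. By Lemma~\ref{clt}, $\E_0[e^{-T}\one_E]\to e^{-\mu+\sigma^2/2}$. So \eqref{approx} forces $c_K\to e^{\mu-\sigma^2/2}$ as $K\to\infty$. It then shows that $L-e^{-(T-\mu)-\sigma^2/2}\to0$ in $\PP_0$-probability. This proves the statements under $\PP_0$. Le Cam's first and third lemmas \cite[Ch.~6]{vdV} give the mutual contiguity of the two laws of $\bY$, and the statements under $\PP$. \qed

\subsection{The mean-square error: proof of Result~\ref{main}(b)}

Let $\chi$ be bounded and continuous, evaluated at $\sqrt NR$. Let $\langle\cdot\rangle_K$ be the posterior reweighted by $\theta_K$. Then $|L\langle\chi\rangle-L_K\langle\chi\rangle_K|\le C(L-L_K)$. Let $A_{\rm in}[\chi]$ be the integral $A_{\rm in}$ with $\chi$ inserted. By \eqref{L1}, the variables $\mathcal Z\langle\chi\rangle_K$ and $A_{\rm in}[\chi]$ are uniformly integrable under $\E_E$, and their difference tends to $0$ in probability. Hence \eqref{trunc} and \eqref{m2} give
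\[
\E[\langle\chi\rangle\one_E]=\E_0[L\langle\chi\rangle\one_E]=\E_0[c_Ke^{-T}\one_E]\ \E\chi(\tau\mathsf N)+O(K^{-4})+o(1).
\]
Letting $K'$ and then $K$ tend to infinity proves the limit law of $\sqrt NR$.

We next bound its tails. Let $C\le t\le\epsilon\sqrt N$ and $K=c't$, with $c'$ small. Discard the event that $\mathcal G$ fails, or $|R|>\epsilon$, or $|T|>K^2$, or $L<e^{-K^2}$, or $\|\zeta\|>K$ for one of the two replicas. We always have $\PP(L<e^{-K^2})\le e^{-K^2}$. So by \eqref{tails} and \eqref{small}, the discarded event has probability at most $Ct^{-4}$.

The joint density of the data and two replicas, with respect to $\PP_0$ and the prior, is $L_\bx L_{\bx'}/L$. On the remaining event, Lemma~\ref{expand} bounds it by $e^{CK^2}\ell_\bx\ell_{\bx'}$. By \eqref{local},
\[
\E\langle\one\{\sqrt N|R|\ge t\}\rangle\le Ct^{-4}+Ce^{CK^2-ct^2}\le Ct^{-4}.
\]
For $\epsilon\sqrt N<t\le\sqrt N$ the same bound follows from \eqref{small}. So $NR^2$ is uniformly integrable. Since $|\bx|^2/N$ is bounded and tends to $1$, we get $\E\langle(\bx\cdot\bx')^2\rangle/N\to\tau^2$. Finally,
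\[
N^2\,\mathrm{MMSE}_N=\E|\bX^*|^4-\E\langle(\bx\cdot\bx')^2\rangle,\qquad \E|\bX^*|^4=N^2+N(\kappa_4+2),
\]
which proves the expansion. \qed

\subsection{The mutual information: proof of Result~\ref{main}(a)}

We first show that $\log L$ is uniformly integrable under $\PP$. The lower tail satisfies $\PP(\log L<-t)\le e^{-t}$. For the upper tail, let $C\le t\le N$ and $K=c'\sqrt t$, with $c'$ small. Let $\mathcal A$ be the set of pairs with $\|\zeta_\bx\|,\|\zeta_{\bx'}\|\le K$ and $|R|\le\epsilon$, and put
\[
E'=\mathcal G\cap\{|T|\le t/8,\ \langle\one_{\mathcal A}\rangle\ge1/2\}.
\]
By \eqref{tails} and \eqref{small}, $\PP(E')\ge1-Ct^{-2}$. By Lemma~\ref{expand} and \eqref{local},
\[
\PP(L>e^t,E')\le2e^{-t}\,\E_0\big[L^2\langle\one_{\mathcal A}\rangle\one_{E'}\big]\le Ce^{-t+t/4+CK^2}\le Ce^{-t/2}.
\]
Thus $\PP(\log L>t)\le Ct^{-2}$ for $t\le N$. Since $\log L\le CN$ on $\mathcal G$, uniform integrability follows. Part (c) now gives
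\begin{equation}\label{KL}
\E\log L\to\sigma^2/2 .
\end{equation}

For the other term in \eqref{MI}, restrict to $\operatorname{spec}\bZ\subset S_\delta$. There \eqref{contour} reads
\[
\log L_{\bX^*}=-\frac N{4\pi i}\oint_\Gamma V'\log(1-\lambda g_*)\,dz .
\]
Let $\mathbf G=(z-\bZ)^{-1}$. Given $\bZ$, the mean of $Ng_*$ is $\Tr\mathbf G$, and the mean of $(Ng_*-\Tr\mathbf G)^2$ is $2\Tr\mathbf G^2+\kappa_4\sum_iG_{ii}^2$. As the eigenvectors of $\bZ$ are Haar distributed, $G_{ii}\to g$ in $L^2$. Write $\Delta_z=\Tr\mathbf G-Ng$. Using (F2), we obtain, uniformly on $\Gamma$,
\[
N\E(g_*-g)=\E\Delta_z,\qquad N\E(g_*-g)^2\to\kappa_4g^2-2g',\qquad N\E|g_*-g|^3\to0 .
\]
Expand the logarithm around $g$, and use $(1-\lambda g)^{-1}=1+\lambda B$ and $B'=g'/(1-\lambda g)^2$. This gives
\[
\E\log L_{\bX^*}=Ni_0+\frac1{4\pi i}\oint_\Gamma V'\Big[\lambda(1+\lambda B)\,\E\Delta_z-\lambda^2B'+\frac{\kappa_4\lambda^2}2B^2\Big]dz+o(1).
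\]
By residues, the three terms in the integral are the second, third and fourth terms of \eqref{mainMI}. Lemma~\ref{clt} gives $i_0=\frac12\E\log\phi(D)$. Subtracting \eqref{KL} completes the proof. \qed

\section{From the likelihood ratio to an efficient test}

Consider testing $\PP_0$ against $\PP$ from $\bY$. The error of a test is the sum of its two error probabilities.

\begin{corollary}[Detection limits]
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] If $\lambda$ is subcritical, the smallest error tends to $\operatorname{erfc}(\sigma/\sqrt8)\in(0,1)$. This limit is attained by declaring a spike when $T<\mu-\sigma^2/2$. If $\lambda$ is subcritical for two priors, the total variation distance between the two laws of $\bY$ tends to $0$.
\item[(ii)] If $\max\Phi>0$, some test has error at most $Ce^{-cN}$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) By the Neyman--Pearson lemma, the best test declares a spike when $L>1$. Result~\ref{main}(c) gives its limiting error, and shows that it agrees with the stated test with probability tending to one under both laws. For two priors, the difference of the likelihood ratios tends to $0$ in $\PP_0$-probability. Both are uniformly integrable by contiguity, so the difference tends to $0$ in $L^1(\PP_0)$.

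(ii) If $\lambda>\lambda_{\rm PCA}$, test for an eigenvalue outside $S_\delta$, and use (F1) and Lemma~\ref{spec}. Otherwise $i_0=\frac12\E\log\phi(D)$. This follows from Lemma~\ref{clt} for $\lambda<\lambda_{\rm PCA}$, and extends to $\lambda_{\rm PCA}$ by dominated convergence, since $\pi^2\lambda^2\rho^2\le\phi\le C$ on $S$. So \eqref{limit} gives $N^{-1}\log L\simeq\max\Phi$ under $\PP$. Declare a spike when $\log L>\frac N2\max\Phi$, and apply Markov's inequality under $\PP_0$.
\end{proof}

The test in (i) uses only the eigenvalues of $\bY$ and needs no knowledge of the prior. The corollary decides whether reliable detection is possible at every $\lambda$, except at borderline values where $\max\Phi=0$ and either $\lambda=\lambda_{\rm PCA}$ or $\Phi$ has a second maximizer. We do not treat these values beyond the leading order. The constant term of the mutual information when $\max\Phi>0$ also remains open.

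\section*{Appendix: The Hamilton--Jacobi equation}

The following is a version of Hopf's formula.

\begin{lemma}\label{HJ}
Let $H_t(m)$ be continuous on $[0,1]^2$, and convex and nondecreasing in $m$. Let $f$ be Lipschitz on $[0,1]\times[0,\infty)$ and convex in $s$. Suppose that almost everywhere $m(t,s):=2\partial_sf\in[0,1]$ and $\partial_tf=H_t(m(t,s))$. If $f(0,s)=\max_{m\in[0,1]}\{U(m)+sm/2\}$ with $U$ upper semicontinuous, then
\[
f(1,s)=\max_{m\in[0,1]}\Big\{U(m)+\int_0^1H_t(m)\,dt+\frac{sm}2\Big\}.
\]
\end{lemma}
\begin{proof}
Replace $H_t$ by a Bernstein polynomial in $m$. This preserves convexity and monotonicity, and the equation then holds up to an arbitrarily small uniform error $\eta$. It suffices to prove the formula for this smooth $H$ up to $\eta$. Call its right side $\hat f(s)$.

\emph{Lower bound.} Fix $m_0$ and put $s(t)=s+2\int_t^1H'_u(m_0)\,du$. For almost every $s$ and $t$, convexity gives
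\[
\frac d{dt}f(t,s(t))\ge H_t(m)-mH_t'(m_0)-\eta\ge H_t(m_0)-m_0H_t'(m_0)-\eta,
\]
where $m=m(t,s(t))$. Integrate, and use $f(0,s(0))\ge U(m_0)+s(0)m_0/2$. By continuity in $s$ and maximization over $m_0$, we get $f(1,s)\ge\hat f(s)-\eta$.

\emph{Upper bound.} Let $f_\delta(t,s)$ be the average of $f(t,\cdot)$ over $[s,s+\delta]$. The function $m_\delta=2\partial_sf_\delta$ is Lipschitz and nondecreasing in $s$. Almost everywhere,
\[
\partial_tf_\delta\le H_t(m_\delta)+\eta+Ce_\delta,\qquad e_\delta(t,s)=m(t,s+\delta)-m(t,s)\ge0,
\]
and $\int_0^\infty e_\delta(t,s)\,ds\le\delta$. Solve $\dot s(t)=-2H_t'(m_t)$ backwards from $s(1)=s$, where $m_t=m_\delta(t,s(t))$. Since $H_t'(m_\delta)$ is nonnegative and nondecreasing in $s$, the path stays in $[0,\infty)$, and the Lipschitz map $s\mapsto s(t)$ does not decrease distances. Hence $\int e_\delta(t,s(t))\,ds\le\delta$ for each $t$.

Let $m_0$ attain the maximum defining $f(0,s(0))$. For almost every $s$, integrating along the path gives
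\[
f_\delta(1,s)\le U(m_0)+\frac{sm_0}2+\int_0^1\big[H_t(m_t)+(m_0-m_t)H_t'(m_t)\big]dt+\delta+\eta+C\int_0^1e_\delta(t,s(t))\,dt .
\]
By convexity the square bracket is at most $H_t(m_0)$, so the first three terms sum to at most $\hat f(s)$. Integrate over any interval of $s$ and let $\delta\to0$. By continuity, $f(1,s)\le\hat f(s)+\eta$.
\end{proof}

\end{document}
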